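\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ms}{\mathbf{S}}
\newcommand{\Mr}{\mathbf{R}}
\newcommand{\CX}{\mathrm{C}}
\newenvironment{pf}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\smallskip}

\title{CLEX Routing: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the point-to-point routing theorem of
Lenzen and Wattenhofer for CLEX networks. Consider a synchronous, fault-free CLEX
network with $n$ nodes and a constant number $1/s$ of levels, in which each node
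sends at most $\Ms$ and receives at most $\Mr$ messages. We show that all
messages are delivered in $\BO((\Ms+\Mr)/n^s+1)$ rounds with high probability,
which implies the original bound. We keep the original recursion, break its ties
at random, and supply our own routine for the cliques on the lowest level. This
routine is deterministic, and its analysis needs only averaging and rounding.
The recursion is handled by counting address digits. No result on
balls-into-bins processes or edge colorings is used. As a by-product, a
different, deterministic algorithm attains the same asymptotic bound on the
entire network.
\end{abstract}

\section{Introduction \& Related Work}

A parallel computer should be able to serve any traffic pattern about as fast as
its busiest node can send and receive. Lenzen and Wattenhofer~\cite{clex}
designed the CLEX topology with this goal in mind. It consists of cliques of
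$k=n^s$ nodes, which are joined recursively to a hierarchy of $1/s\in\BO(1)$
levels. Their main theorem concerns a recursive algorithm $\A(1/s)$. If each node
is the origin of at most $\Ms$ and the destination of at most $\Mr$ messages,
this algorithm delivers all of them, and with high probability it takes
\begin{equation}\label{eq:original}
\BO\big((\Ms+\Mr)/k+\log^* k-\log^*(k/\Mr)\big)
\end{equation}
synchronous rounds.\footnote{An additive constant is implicit
in~\eqref{eq:original}: for $\Ms=\Mr=1$ the expression equals $2/k$, but a round
is needed to send anything.}

The proof in~\cite{clex} is an induction on the levels with two applications of
Chernoff's bound per step. Most of the difficulty lies in the base case, routing
in a clique, which is imported from~\cite{lw11}. There, undelivered messages are
replicated more and more often in successive phases, and the analysis follows
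this adaptive process using negative association and concentration bounds. The
simplest complete proof we could assemble from the literature replaces this base
case by Lenzen's deterministic constant-round algorithm~\cite{lenzen13} (see
also~\cite{ghaffari} for background), which already removes the $\log^*$ terms.
In that algorithm, groups of $\sqrt{k}$ nodes repeatedly exchange message counts,
build bipartite multigraphs from them, and agree on schedules by means of
K\H{o}nig's edge coloring theorem, both within and between the groups.

How much of this is necessary? Our proof rests on two observations.

Firstly, the nodes of a clique need not agree on anything. We arrange them in a
$\sqrt{k}\times\sqrt{k}$ grid, and let each node deal out its messages evenly
along rows and columns, separately for each of $\sqrt{k}$ colors. In each deal, a
node suffers a rounding error of at most one per dealer and color. This amounts
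to $k$ messages, which is what its links carry in one round. Thus the counts,
multigraphs, and edge colorings can all be dropped.

Secondly, loads need not be tracked through the recursion. Between any two of its
stages, the position of a message is a word whose digits are either copied from
the input or drawn at random, and no digit is used twice. One union bound then
controls all loads. It covers both halves of Valiant's trick, whereas the
argument in~\cite{clex} is spelled out for the half with random destinations.

The ingredients have precedents. The groups of size $\sqrt{k}$, the use of the
whole clique as relays for a group, and the plan of first reaching the right
group and then the right node are from~\cite{lenzen13}. Our
Lemma~\ref{lem:relay} is an explicit special case of the two-round routing of
patterns known in advance~\cite{dlp12,lenzen13}. Dealing messages by destination
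and then delivering them is the method of Bader, Helman, and
J\'aJ\'a~\cite{bhj96}, recently used also in~\cite{dwy26}. Applied directly to a
$k$-clique, it is efficient only from about $k^2$ messages per node upwards,
while we must handle $k$. Similar deterministic spreading underlies
Columnsort~\cite{leighton85} and derandomized mesh routing~\cite{kss94}, and
averaging one coordinate at a time is known as dimension
exchange~\cite{cybenko89}. Trading fixed against random digits is familiar from
hypercube routing~\cite{valiant82}, and bounding tails by a union bound over
subsets is standard (cf.~\cite{sss95}). Our contribution is to combine these
ideas into a proof that invokes none of the cited results.

\section{Topology and Routing Algorithms}\label{sec:main}

This section contains the entire proof. We recall the setting of~\cite{clex},
treat a single clique, and then analyze the recursion.

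\subsection{Model and Problem Formulation}\label{sec:model}

Communication is fault-free and organized in synchronous rounds. Per round, a
node can transmit one message over each outgoing edge, together with a header of
$\BO(\log n)$ bits. Nodes know their addresses and can toss coins. An event holds
\emph{with high probability (w.h.p.)} if, for every constant $c$ and sufficiently
large $n$, it fails with probability at most $n^{-c}$.

\begin{problem}[Point-to-Point Communication]\label{prob}
Each node holds a finite set of messages, each labeled with a destination node.
Every message is to be brought to its destination. We write $\Ms\geq 1$ for the
largest number of messages with a common origin and $\Mr\geq 1$ for the largest
number with a common destination.
\end{problem}

The edges of the network are organized in levels, and our algorithms are fixed
sequences of \emph{hops}. In a hop, each node sends a batch of messages over each
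of its outgoing edges on one specified level. The size of the largest batch is
the \emph{congestion} of the hop. No global timetable is required. A node closes
each batch, even an empty one, with an end marker, and starts the next hop when
it has received all markers of the current one. Edges are served first-in
first-out. Once all nodes have completed a hop, a subsequent hop of congestion
$C$ is complete within $C+1$ further rounds. Hence it suffices to bound the
number of hops and their congestion.

\subsection{Interconnection Network}

Let $s\in(0,1]$ be a constant such that $t:=1/s$ and $k:=n^s\geq 2$ are integers.
Unfolding the recursive definition in~\cite{clex} gives the following
description.

\begin{definition}[CLEX Graphs]
The nodes of $\CX(s,t)$ are the words in $\Z_k^t$; we call their entries
\emph{digits}. On level $1$, there is an edge from each node to each node that
agrees with it outside the first digit, including itself. On level
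$l\in\{2,\ldots,t\}$, the edges are
\[
(u,a,b,z)\to(u,c,a,z)
\]
for all $u\in\Z_k^{l-2}$, $a,b,c\in\Z_k$, and $z\in\Z_k^{t-l}$. We call $c$ the
\emph{label} of the edge.
\end{definition}

The nodes with a common suffix $z\in\Z_k^{t-l}$, with their edges on levels
$1,\ldots,l$, form a copy of the graph $\CX(s,l)$ of~\cite{clex}. The copies of
$\CX(s,1)$ are cliques of size $k$.

\subsection{Communication within a Clique}

Suppose for now that $k=m^2$, and rename the nodes of a clique as pairs
$(a,b)\in\Z_m^2$, where $a$ is the \emph{row} and $b$ the \emph{column}. Using
relays, we can widen all connections within rows or columns by a factor of $m$.

\begin{lemma}\label{lem:relay}
Let $p\in\N$. If each node has at most $pm$ messages for each node of its row,
two hops of congestion at most $p$ deliver them. The same holds for columns.
\end{lemma}
\begin{pf}
Send the $j$-th message from $(a,b)$ to $(a,b')$ via the node
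$(j\bmod m,\;b+b')$. Sender and relay together determine the receiver, and relay
and receiver together determine the sender. In either hop, the messages on an
edge therefore share sender, receiver, and $j\bmod m$, so there are at most $p$
of them. For columns, swap the coordinates.
\end{pf}

Now let each message have one of $m$ colors. To \emph{deal along rows}, each node
splits its messages of each color as evenly as possible among the $m$ nodes of
its row. Dealing along columns is analogous. From $\lceil x/m\rceil\leq x/m+1$ we
get two facts, by summing over the $m$ colors and over the $m$ dealers,
respectively.
\begin{itemize}
\item[(D1)] If each node holds at most $pm^2$ messages, then each node deals at
most $(p+1)m$ to any one node. Hence each node ends up with at most $(p+1)m^2$.
\item[(D2)] After the deal, the number of messages of a given color at a node is
at most $m$ plus the previous average of this number over its row (or column).
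\end{itemize}

Algorithm $\A(1)$ consists of five steps, each carried out with the relays of
Lemma~\ref{lem:relay}.
\begin{enumerate}
\item Color each message by the row of its destination, and deal along rows.
\item Deal along columns.
\item Send each message along its column to the row of its destination.
\item Recolor each message by the column of its destination, and deal along rows.
\item Send each message along its row to its destination.
\end{enumerate}
If $k$ is not a square, set $m:=\lceil\sqrt{k}\,\rceil$. As
$m^2\geq k\geq(m-1)^2+1\geq m^2/2$, we can let each node play one or two nodes of
the grid, according to a fixed assignment. The first of them serves as origin and
destination of the node's own messages.

\begin{lemma}\label{lem:clique}
Algorithm $\A(1)$ solves Problem~\ref{prob} on a $k$-clique in ten hops. If
$\Ms,\Mr\leq\lambda k$ with $\lambda\in\N$, each hop has congestion at most
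$4(\lambda+3)$.
\end{lemma}
\begin{pf}
Steps~3 and~5 ensure delivery. Each grid node is origin and destination of at
most $\lambda m^2$ messages. We bound how many messages one grid node sends to
another in each step.

By (D1), these are at most $(\lambda+1)m$ in Step~1 and $(\lambda+2)m$ in Step~2.

At most $\lambda m^3$ messages are destined for any one row, so each color
occurs at most $\lambda m$ times per node on average. Averaging over rows and
then over columns yields the overall average. By (D2), after Step~2 each node
thus holds at most $(\lambda+2)m$ messages of each color. This is the bound for
Step~3.

Afterwards each node holds at most $(\lambda+2)m^2$ messages, so (D1) gives the
bound $(\lambda+3)m$ for Step~4.

Within a row, messages of the same color now have the same destination, so there
are at most $\lambda m^2$ of them. Hence (D2) gives the bound $(\lambda+1)m$ for
Step~5.

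By Lemma~\ref{lem:relay}, each hop has congestion at most $\lambda+3$ on the
edges between grid nodes. A real edge stands for at most four of these.
\end{pf}

\subsection{Point-to-Point Communication}\label{sec:p2p}

We now state the recursion of~\cite{clex} in coordinates. For $l\geq 2$,
Algorithm $\A(l)$ works in all copies of $\CX(s,l)$ in parallel. It moves a
message from $(x,b,z)$ to $(y,a,z)$, where $x,y\in\Z_k^{l-1}$, along the route
\begin{equation}\label{eq:route}
(x,b,z)\leadsto(u,a,b,z)\to(u,c,a,z)\leadsto(y,a,z).
\end{equation}
\begin{enumerate}
\item Draw $u\in\Z_k^{l-2}$ uniformly, independently for each message, and use
$\A(l-1)$ to reach $(u,a,b,z)$.
\item Each node splits its messages as evenly as possible among its $k$ outgoing
edges on level $l$, choosing uniformly and independently among all such
assignments, and sends them. This determines the label $c$ of each message.
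\item Use $\A(l-1)$ to reach $(y,a,z)$.
\end{enumerate}
As in~\cite{clex}, the algorithm is combined with Valiant's
trick~\cite{valiant82}. Each message independently draws a uniformly random node
$w$. A first \emph{run} of $\A(t)$ takes it from its origin to $w$, and a second
run from $w$ to its destination.\footnote{We have fixed two things
that~\cite{clex} leaves open. There, $\A(1)$ is introduced by an existence
statement, and Step~2 asks for a balanced assignment without saying which. A
header stores $\BO(t)$ addresses and thus has $\BO(\log n)$ bits.}

Step~2 does not treat messages independently, but the dependence works in our
favor. Whatever happened before this step, and for any fixed label,
\begin{equation}\label{eq:label}
\Pr[\text{$q$ given messages all get this label}]\leq k^{-q}.
\end{equation}
As nodes choose independently, it suffices to check this for one node, holding
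$N$ messages. The first given message gets the label with probability $1/k$, by
symmetry. If the first $i\geq1$ have got it, the next one does so with
probability at most $(\lceil N/k\rceil-i)/(N-i)\leq 1/k$.

When the recursion is unrolled, a run consists of $2^{t-1}$ calls of $\A(1)$,
each in all cliques in parallel, separated by single hops on higher levels. Every
message takes part in every call. A \emph{checkpoint} is the beginning or the end
of one of these calls. The \emph{load} of a node at a checkpoint is the number of
messages that begin, respectively end, the call at this node.

\begin{lemma}\label{lem:load}
Let $\Ms,\Mr\leq L$ and $q\in\N$. At any checkpoint of either run, any given node
$v$ has load at least $q$ with probability at most $L^q/q!$.
\end{lemma}
\begin{pf}
Fix the run. Each message has a \emph{prescribed} endpoint, which is its origin
in the first run and its destination in the second. We regard the following as
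formal variables, each taking one value per message: the digits of the prescribed
endpoint, the digits of $w$, and, for each call on a level $l\geq2$, the digits
of $u$ and the label $c$.

We claim that in each call of $\A(l)$, start and target are fixed words in these
variables, such that the first $l$ entries of the start, the first $l$ entries of
the target, and the $t-l$ entries of their common suffix are all different
variables. This is clear for $l=t$. Suppose it holds for the
call~\eqref{eq:route}. Its first subcall leads from $x$ to $(u,a)$ with suffix
$(b,z)$, and its second from $(u,c)$ to $y$ with suffix $(a,z)$. Since $u$ and
$c$ are new variables, both inherit the claim.

In particular, the position of a message at the checkpoint is a word of $t$
different variables, the same word for all messages. Suppose that $r$ of them are
random, and the other $t-r$ are digits of the prescribed endpoint. Only $k^r$
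prescribed endpoints have the digits required to be at $v$. This leaves a fixed
set of at most $Lk^r$ candidate messages.

Take any $q$ candidates. Reveal the random variables in the order in which they
are drawn, each for all messages at once. Conditioned on the past, each of the
$r$ random variables in the word takes the value required by $v$ for all $q$
candidates with probability at most $k^{-q}$. For digits of $w$ or $u$ this holds
by independence, and for labels it is~\eqref{eq:label}. Thus all $q$ candidates
are at $v$ with probability at most $k^{-rq}$. There are at most $(Lk^r)^q/q!$
ways to choose them, and the union bound completes the proof.
\end{pf}

\begin{theorem}\label{thm:main}
Let $s$ be constant, with $1/s$ and $n^s\geq2$ integers. Algorithm $\A(1/s)$, as
specified above and combined with Valiant's trick, always solves
Problem~\ref{prob} on $\CX(s,1/s)$. W.h.p., it takes $\BO((\Ms+\Mr)/n^s+1)$
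rounds. In particular, the bound~\eqref{eq:original} holds.
\end{theorem}
\begin{pf}
Delivery follows from~\eqref{eq:route} and Lemma~\ref{lem:clique}. Set
$\lambda:=\lceil\max\{\Ms,\Mr\}/k\rceil$, $L:=\lambda k$, and $q:=4L$. Since
$q!\geq(q/e)^q$, we have $L^q/q!\leq(e/4)^{4L}\leq4^{-k}$. The two runs have
$2^{t+1}$ checkpoints. By Lemma~\ref{lem:load}, all loads are therefore smaller
than $4\lambda k$, except with probability $2^{t+1}n4^{-k}\in n^{-\omega(1)}$.

In this case, every hop on a level $l\geq2$ has congestion at most $4\lambda$,
because it starts at a checkpoint and is balanced. By Lemma~\ref{lem:clique},
every hop within a call of $\A(1)$ has congestion at most $16\lambda+12$. There
are fewer than $11\cdot2^t$ hops in total, so the algorithm takes at most
$11\cdot2^t(16\lambda+13)$ rounds. Finally, the difference of $\log^*$ terms
in~\eqref{eq:original} is non-negative.
\end{pf}

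Lemma~\ref{lem:load} does not depend on how the cliques are served. With
$L=\max\{\Ms,\Mr\}$ and $q\in 4L+\Theta(\log n)$, it shows that w.h.p.\ all loads
are in $\BO(\Ms+\Mr+\log n)$. This is the estimate that the induction
in~\cite{clex} establishes, so the lemma replaces that induction also if one
keeps the randomized routine of~\cite{lw11}. With our routine, the nodes need no
estimate of $\Ms+\Mr$, as $\lambda$ occurs only in the analysis.

Simplicity costs a constant factor. If $k$ is a square and $\Ms,\Mr\leq k$ is
known, end markers are unnecessary, and the five bounds in the proof of
Lemma~\ref{lem:clique} add up to $2(2+3+3+4+2)=28$ rounds. The algorithm
of~\cite{lenzen13} needs $16$.

\section{Routing without Randomness}

The proof of the theorem of~\cite{clex} is complete at this point. We add that,
if one is willing to give up the recursion~\eqref{eq:route}, dealing alone serves
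the entire network.

\begin{theorem}
Let $s$ be constant, with $1/s$ and $n^s\geq2$ integers. A deterministic
algorithm solves Problem~\ref{prob} on $\CX(s,1/s)$ in $\BO((\Ms+\Mr)/n^s+1)$
rounds.
\end{theorem}
\begin{pf}
For $l\geq2$, digit $l$ can be changed from $b$ to $b'$ along the following path
on level $l$, where we show only digits $l-1$ and $l$:
\[
(a,b)\to(b+b',a)\to(b',b+b')\to(a,b').
\]
Each of the three edges determines $a$, $b$, and $b'$. We may thus treat the
nodes that agree outside digit $l$ as a clique, replacing each hop by three hops
of the same congestion. Now write every digit as a pair in $\Z_m^2$, where
$m=\lceil\sqrt{k}\,\rceil$. If $k$ is not a square, we let each digit play one or
two pairs as before, which multiplies congestion by at most $4^t$. The node set
becomes $\Z_m^{2t}$. Lemma~\ref{lem:relay}, (D1), and (D2) apply to the lines in
each of its $2t$ coordinate directions.

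For $j=2t,\ldots,1$, perform the following pass. Color each message by coordinate
$j$ of its destination, and deal along directions $1,\ldots,j$ in turn. Then send
each message along direction $j$ to the node whose coordinate $j$ equals its
color.

When pass $j$ begins, each message agrees with its destination in all coordinates
beyond $j$, and after pass $1$ it has arrived. Let
$\lambda:=\lceil\max\{\Ms,\Mr\}/k\rceil$. During pass $j$, a block of $m^j$ nodes
that share the coordinates beyond $j$ holds at most $m^{j-1}\lambda m^2$ messages
of each color, that is, at most $\lambda m$ per node on average. By (D2), each
node holds at most $(\lambda+j)m$ messages of each color after the $j$ deals. The
last step of the pass sends no more than this from one node to another, and
leaves at most $(\lambda+2t)m^2$ messages at each node. By (D1), no deal in any
pass sends more than $(\lambda+4t)m$ messages from one node to another.
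Altogether, there are $\BO(t^2)$ hops of congestion at most $4^t(\lambda+4t)$.
\end{pf}

This algorithm sends each message over the top level many times, whereas a run of
$\A(1/s)$ does so once. As these are the physically longest links, the recursion
of~\cite{clex} remains preferable when propagation delays matter.

\section{Conclusion}

We proved the CLEX routing theorem from an explicit choice of relays, two
rounding inequalities, and a count of address digits. Along the way,
Lemmas~\ref{lem:relay} and~\ref{lem:clique} give a short proof of Lenzen's result
that a $k$-clique can deterministically route $k$ messages from and to each node
in a constant number of rounds. Like the original theorem, our results concern
fault-free networks. We make no claim about message loss, which the replication
scheme of~\cite{lw11} can tolerate.

\end{document}
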